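# The Metric Entropy of Morse-Smale Complexes and the Limits of Morse-Smale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morse-Smale regression fits a linear function on each cell of the Morse-Smale complex of a regression function. For $C^3$ functions of $d$ variables, Chen, Genovese and Wasserman state that the fit can be estimated at rate $n^{-1/2}$ once the low-noise exponent of the design exceeds $(d+6)/4$. We show that no estimator has this property in any dimension $d\ge2$, and we find the thresholds in two local minimax models. If the design gives every ball as much mass as low noise permits, the worst-case threshold is $(d+5)/3$. If its density is comparable to a power of the distance to the cell boundaries, and the fit avoids the places where boundaries meet, the threshold is $\max\{1,(d-2)/2\}$ for $d\le14$. The second threshold comes from a geometric theorem. Near any Morse-Smale function on the torus, the complexes of a $C^s$ ball, $s\ge3$, have Hausdorff metric entropy $\epsilon^{-\rho}$ up to logarithms, where $\rho=\max\{(d-1)/s,(d-2)/(s-1)\}$.

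## 1 Introduction

Let $m$ be a smooth regression function of $d$ variables. Its gradient flow carries almost every point from a local minimum to a local mode, and the points that share both endpoints form a cell of the Morse-Smale complex. Morse-Smale regression (Gerber et al., 2013) summarizes $m$ by its best linear predictor on each cell.

Chen, Genovese and Wasserman (2017), henceforth CGW, showed that errors in the cells are controlled by errors in the gradient. Their Theorem 5 adds a low-noise condition: the design puts mass $O(t^\beta)$ within distance $t$ of the cell boundaries. It concludes that the parametric rate is attained when $\beta>(d+6)/4$.

Low noise has three effects here. It reduces the cost of misplacing a boundary, which is the effect that CGW count. It also removes the responses that determine where the boundary is. Finally, it leaves a trough in the design, which may reveal the boundary without any responses. The value of that trough depends on how many different complexes there are.

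*Main results.* We work on a torus, with $C^s$ functions near a fixed Morse-Smale function, and with $\beta>1$.

1. *Entropy of the complex (Theorem 1).* The entropy exponent is $\rho=\max\{(d-1)/s,(d-2)/(s-1)\}$. The stability theorem of CGW gives only $d/(s-1)$.
2. *Irregular designs (Theorem 2).* Under low noise and a minimal-mass condition, the worst-case minimax exponent is $\min\{1/2,\ \beta(s-1)/(2s+d+\beta-1)\}$. For $s=3$ the parametric threshold is $(d+5)/3$.
3. *Regular designs (Theorem 3).* Let the design density be comparable to the distance to the boundaries raised to the power $\beta-1$. Let the fitting window meet a wall between two cells but avoid the junctions of walls. If $\beta(s-2)\le2s$, the exponent is $\min\{1/2,\ \beta/(\beta+\rho)\}$ near every Morse-Smale function. For $s=3$ and $d\le14$ the threshold is $\max\{1,(d-2)/2\}$, which is below $(d+6)/4$ for $d<10$ and above it for $d>10$.
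4. *Fixed distributions (Corollary 4).* For each $d\ge2$ and some $\beta>(d+6)/4$, every estimator misses the parametric rate at a single distribution that satisfies the low-noise and geometric assumptions of CGW.

*Related work.* The low-noise condition comes from classification (Audibert and Tsybakov, 2007). Azizyan et al. (2015) use a version of it for mode clustering. Recent work treats confidence bands for gradient lines (Arias-Castro and Qiao, 2026) and upper bounds for clustering under a repulsion condition (Zhang and Chen, 2026). We know of no earlier lower bound under the low-noise condition of CGW. The cost of a vanishing design in regression was studied by Gaïffas (2005), and the use of design troughs is familiar from semi-supervised learning (Rigollet, 2007).

Dudley (1974) found the entropy exponent $(d-1)/r$ for sets with $C^r$ boundaries, and Mammen and Tsybakov (1995) derived the corresponding estimation rates. Walls of Morse-Smale cells are $C^{s-1}$, but they are not compact and they accumulate on lower strata, so those results do not apply. Our exponent is strictly smaller than $(d-1)/(s-1)$.

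Integrals over a set can often be estimated faster than the set itself (Korostelev and Tsybakov, 1993). To exclude this we use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We combine it with a lacunary series in the spirit of the snowflake embedding of Assouad (1983).

## 2 Morse Theory

Let $\mathbb K=\mathbb R^d/(4\pi\mathbb Z)^d$ with $d\ge2$, so that both gradient flows exist for all time. Let $s\ge3$ be an integer. A function is *Morse-Smale* if its critical points are nondegenerate and the stable and unstable manifolds of its gradient flow meet transversally. Fix such a function $m_0\in C^s$, and put
$$\mathcal M=\{m\in C^s:\ \|m-m_0\|_{C^s}\le1,\ \|m-m_0\|_{C^2}\le\eta\}.$$
The constant $\eta>0$ is always taken sufficiently small. Every $m\in\mathcal M$ is then Morse-Smale (Palis, 1969), with one critical point near each critical point of $m_0$ and no others.

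Let $B(m)$ be the set of points whose ascent orbit does not converge to a mode. The cell boundaries form the compact set
$$\mathcal E(m)=B(m)\cup B(-m).$$
Write $\delta_m(x)$ for the distance from $x$ to $\mathcal E(m)$. A cell $E$ of $m_0$ is specified by a minimum and a mode, so it has a counterpart $E(m)$ for each $m\in\mathcal M$.

Call a point of $\mathcal E(m_0)$ *regular* if its orbit runs from a minimum to a saddle with one positive eigenvalue, or from a saddle with one negative eigenvalue to a mode. Regular points form hypersurfaces, which we call *walls*. The other points of $\mathcal E(m_0)$ are *junctions*. By transversality they form finitely many manifolds of dimension at most $d-2$. We use the following fact.

**(F)** In a fixed neighborhood of a regular point, $\mathcal E(m)$ is a single $C^1$ graph of small slope, for all $m\in\mathcal M$.

To see this in the first case, note that transversality forces both unstable branches of the saddle to end at modes. This property persists under perturbation. Near the saddle, $B(m)$ is therefore the local stable manifold, which depends continuously on $m$ in $C^1$. Pull it back along the orbit. The set $B(-m)$ is absent near the regular point, because nearby descent orbits end at the minimum. The second case is symmetric.

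Our basic example is $m_*(x)=-\sum_j\cos x_j$. Its cells are the open cubes of side $\pi$ cut out by the hyperplanes $x_j\in\pi\mathbb Z$. It satisfies Assumptions (D) and (A) of CGW. These require the Hessian to be positive definite normal to the strata of $B(m)$, and negative definite normal to those of $B(-m)$. Our upper bounds need neither assumption.

## 3 Morse-Smale Regression under Low Noise

We observe $n$ independent copies of $(X,Y)$, where $Y=m(X)+e$, $m\in\mathcal M$, and $e\sim N(0,1)$ is independent of $X$. The density $p$ of $X$ is unknown. Identify $\mathbb K$ with $[-2\pi,2\pi)^d$ and write $\bar x=(1,x)$.

Fix a cell $E$ of $m_0$ and a compact window $\Omega\subset\mathbb K$ such that $E\cap\Omega$ contains a ball. The target is
$$\vartheta(P)=\operatorname*{argmin}_\vartheta\ \mathbb E\big[(Y-\vartheta^T\bar X)^2\,1\{X\in E(m)\cap\Omega\}\big].$$
For $\Omega=\mathbb K$ this is the population coefficient of CGW.

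CGW measure the error of the fitted function uniformly outside a set of vanishing measure. Such a guarantee yields one of the same order for $\vartheta$. Indeed, on a fixed ball inside $E$, choose the affine function that minimizes the upper quartile of its absolute difference from the estimate. It is close to the true fit on half of the ball, so its coefficients are close too. Our lower bounds therefore apply to their loss.

Fix $\beta>1$ and constants $A,J\ge1$. Consider the following conditions.

- **(L)** $P(\delta_m(X)\le t)\le At^\beta$ for all $t>0$.
- **(M)** $P(|X-x|\le t)\ge A^{-1}t^{d+\beta-1}$ for all $x$ and all $t\le1$.
- **(E)** $A^{-1}\delta_m^{\beta-1}\le p\le A\,\delta_m^{\beta-1}$.
- **(J)** Every $x\in\Omega\setminus\mathcal E(m)$ starts a unit-speed curve $\gamma$ that avoids $\mathcal E(m)$, satisfies $\delta_m(\gamma(u))\ge u/J$, and ends at a point where $\delta_m\ge1/J$.

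Condition (L) is the low-noise condition of CGW. The $t$-neighborhood of a wall contains about $t^{1-d}$ disjoint balls of radius $t$. Hence (L) prevents $p$ from being bounded below, and the exponent in (M) is the smallest one compatible with (L).

Condition (E) says that the design has troughs of the prescribed order along the boundaries and nowhere else. It implies (L) up to a logarithmic factor, by (2) below.

Condition (J) excludes cusps from the window. If $\Omega$ contains no junction of $m_0$, it holds for all $m\in\mathcal M$ with a single $J$: by (F), one can move along the normal to the nearby wall.

Let $\mathcal P_{\rm irr}$ be the class of laws satisfying (L) and (M). Let $\mathcal P_{\rm reg}$ be the class satisfying (E) and (J). The *minimax exponent* $\alpha(\mathcal P)$ is the supremum of the numbers $a$ for which some estimator has
$$\sup_{P\in\mathcal P}P\big(|\hat\vartheta-\vartheta(P)|>n^{-a}\big)\to0.$$
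As usual in a local minimax problem, estimators may depend on $m_0$ and on the constants of the class.

## 4 Theoretical Analysis

### 4.1 Entropy of the Morse-Smale Complex

Let $N(\epsilon)$ be the number of Hausdorff balls of radius $\epsilon$ needed to cover $\{\mathcal E(m):m\in\mathcal M\}$, and put
$$\rho=\max\Big\{\frac{d-1}{s},\ \frac{d-2}{s-1}\Big\}.$$

**Theorem 1 (Entropy).** *For every Morse-Smale function $m_0\in C^s$ there are $c,C>0$ such that, for small $\epsilon$,*
$$c\,\epsilon^{-\rho}\le\log N(\epsilon)\le\epsilon^{-\rho}\log^C(1/\epsilon).$$

A wall is a union of gradient lines, so it has one more derivative along the flow than across it. For $d<s+1$ the entropy comes from round bumps on the walls. For $d>s+1$ it comes from long ridges parallel to the flow.

### 4.2 Irregular Designs

**Theorem 2 (Rate under minimal mass).** *Let $\alpha_1=\beta(s-1)/(2s+d+\beta-1)$.*

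*(a) For every $m_0$, $E$ and $\Omega$, some estimator satisfies, uniformly over $\mathcal P_{\rm irr}$,*
$$|\hat\vartheta-\vartheta|=O_P\big(n^{-1/2}+(\log n/n)^{\alpha_1}\big).$$

*(b) If $m_0=m_*$, $E=(0,\pi)^d$, $\Omega=\mathbb K$ and $A$ is large enough, then $\alpha(\mathcal P_{\rm irr})=\min\{1/2,\alpha_1\}$.*

For $s=3$ we have $\alpha_1=2\beta/(d+\beta+5)$, where CGW have $2\beta/(d+6)$. Their proof uses the usual uniform rate for kernel regression, which requires a design bounded below.

### 4.3 Regular Designs

**Theorem 3 (Rate under a two-sided envelope).**

*(a) For every $m_0$, $E$ and $\Omega$, some estimator satisfies, uniformly over $\mathcal P_{\rm reg}$,*
$$|\hat\vartheta-\vartheta|=O_P\big(n^{-1/2}+n^{-\beta/(\beta+\rho)}\log^Cn\big).$$

*(b) Suppose that the interior of $\Omega\cap(-2\pi,2\pi)^d$ contains a regular point with $E$ on exactly one side. Suppose also that $\Omega$ contains no junction, or that $m_0=m_*$. If $A$ and $J$ are large enough, then*
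$$\alpha(\mathcal P_{\rm reg})\le\min\Big\{\frac12,\ \frac{\beta(s-1)}{d-2+\min\{\beta(s-1),\,2s+\beta\}}\Big\}.$$
*If in addition $\beta(s-2)\le2s$, then $\alpha(\mathcal P_{\rm reg})=\min\{1/2,\ \beta/(\beta+\rho)\}$.*

The last assertion follows from the two bounds, because $\rho=(d-2)/(s-1)$ whenever $\rho>1$.

The estimator in (a) locates the cell from $m_0$ and the covariates alone. In the range where the bounds match, the responses therefore do not help to improve the exponent. For $s=3$, the parametric rate is attainable when $\beta>(d-2)/2$. It is unattainable when $\beta<\min\{(d-2)/2,(d+4)/3\}$. These two values agree for $d\le14$.

### 4.4 Fixed Distributions

Theorem 5 of CGW concerns one distribution at a time, so a minimax bound alone does not contradict it. Also, the designs used for Theorem 2(b) need not be bounded. The next result addresses both points.

**Corollary 4.** *Let $s=3$, $m_0=m_*$, $E=(0,\pi)^d$ and $\Omega=\mathbb K$. Suppose that $d\ge3$ and $1<\beta<(d+4)/3$, or that $d=2$ and $3/2\le\beta<7/3$. Then there are $a<1/2$ and $A$ such that, for every sequence of estimators, some single $P\in\mathcal P_{\rm irr}$ has*
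$$\limsup_nP\big(|\hat\vartheta_n-\vartheta(P)|>n^{-a}\big)\ge1/3.$$
*Its regression function is Morse-Smale and satisfies (A) and (D). Its design density is bounded and positive almost everywhere.*

For each $d\ge2$, these ranges contain values of $\beta$ above $(d+6)/4$. The construction also works on the cube $[-\pi,\pi]^d\subset\mathbb R^d$, whose faces are invariant under all the flows involved.

## 5 Discussion

The benefit of low noise depends on whether the troughs of the design identify the boundaries. If the design may have other troughs, estimating the gradient is optimal in the worst case. If it has none, the rate in the setting of Theorem 3 is set by the entropy of the complex. Our estimators serve to establish these limits and are not designed for computation.

Three questions remain open.

- *Cusps.* Walls often meet tangentially, so (J) is a real restriction when $\Omega=\mathbb K$. We do not know whether Theorem 3(a) holds without it. Theorems 1 and 2(a) allow cusps.
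- *Large $\beta$.* The bounds of Theorem 3 differ when $2s/(s-2)<\beta<\rho$. For $s=3$ this requires $d\ge15$.
- *Logarithms.* We have not determined the logarithmic factors, or the behavior exactly at the thresholds.

## Appendix: Proofs

Put $r=s-1$. Constants $c,C$ may depend on the fixed parameters, but not on $m\in\mathcal M$, $n$, $h$ or $\epsilon$. Let $\phi_t$ be the flow of $\nabla m$, and let $F=\phi_1$. The derivatives of $F$ up to order $r$ are bounded uniformly over $\mathcal M$. Write $\ell^\infty$ for the space of bounded sequences $(v_j)_{j\ge0}$ in $\mathbb R^d$.

### A.1 Orbits and Boundaries

We parametrize entire orbits, which keeps derivatives bounded however long an orbit stays near a saddle. The linear step is the characterization of transversality due to Mañé (1977). Part (a) is Lipschitz shadowing (Pilyugin, 1999).

**Lemma 5.** *There are $\eta_0,C_0>0$ such that the following hold for every $m\in\mathcal M$.*

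*(a) A sequence $\mathbf x=(x_j)_{j\ge0}$ with defect $D=\sup_j|F(x_j)-x_{j+1}|\le\eta_0$ is within $C_0D$ of an orbit of $F$, uniformly in $j$.*

*(b) Let $\mathbf x$ be an orbit, and let $\mathcal K\subset\ell^\infty$ be the space of bounded solutions of $v_{j+1}=DF(x_j)v_j$. There are a projection $\Pi:\ell^\infty\to\mathcal K$ of norm at most $C_0$ and a $C^r$ map $v:\{u\in\mathcal K:\|u\|\le\eta_0\}\to\ell^\infty$, with $v(0)=0$ and derivatives bounded by $C_0$. Each $\mathbf x+v(u)$ is an orbit with the same limit as $\mathbf x$. Every orbit $\mathbf x+v'$ with $\|v'\|\le\eta_0/C_0$ satisfies $v'=v(\Pi v')$.*

*Proof.* Write $A_j=DF(x_j)$. First take $m=m_0$, a two-sided orbit, and a bounded solution of $w_j=A_j^Tw_{j+1}$. If $v_{j+1}=A_jv_j$, then $\langle w_j,v_j\rangle$ is constant. When $v_0$ is tangent to the stable or the unstable manifold through $x_0$, the vectors $v_j$ tend to zero in one direction of time. So $w_0$ is orthogonal to both manifolds, and transversality gives $w_0=0$.

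It follows that there is $N$ such that every solution along every orbit satisfies $\max\{|w_{-N}|,|w_N|\}\ge4|w_0|$. Otherwise take counterexamples with $N\to\infty$, normalized so that $\max_{|j|\le N}|w_j|=1$. If the distance from the maximizing index to $\pm N$ is unbounded, recenter at that index. If it is bounded, then $|w_0|\ge c$. In both cases a subsequence converges to a nonzero bounded two-sided solution, a contradiction.

By continuity, $|w_{j-N}|+|w_{j+N}|\ge3|w_j|$ for solutions along any sequence of small defect and any $m\in\mathcal M$. Extend $\mathbf x$ backwards as an orbit. For arbitrary $w\in\ell^1(\mathbb Z)$, put $e_j=w_j-A_j^Tw_{j+1}$. Then
$$3|w_j|\le|w_{j-N}|+|w_{j+N}|+C\sum_{|i-j|\le N}|e_i|.$$
Summing over $j$ gives $\|w\|_1\le C\|e\|_1$. Apply the Hahn-Banach theorem and restrict to $j\ge0$. This shows that the operator $(\mathcal Lv)_j=v_{j+1}-A_jv_j$ maps $\ell^\infty$ onto itself, with a uniform bound on preimages.

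Its kernel $\mathcal K$ has dimension at most $d$. An Auerbach basis gives a projection $\Pi$ onto $\mathcal K$ of norm at most $d$. Hence $\mathcal L$ has a uniformly bounded linear right inverse $\mathcal R$ with $\mathcal R\mathcal L=I-\Pi$.

Put $\mathcal N(v)_j=F(x_j+v_j)-x_{j+1}-A_jv_j$. Then $\mathbf x+v$ is an orbit exactly when
$$v=u+\mathcal R\mathcal N(v)\quad\text{for some }u\in\mathcal K,$$
and in that case $u=\Pi v$. We have $\|\mathcal N(0)\|=D$ and $\|D\mathcal N(v)\|\le C\|v\|$, so this equation is a contraction on a small ball of fixed radius. Taking $u=0$ proves (a). The implicit function theorem gives (b), with uniform bounds obtained by differentiating the equation. For small $\eta_0$ the limits agree, because the critical points are separated. $\square$

**Lemma 6 (Stability).** *Let $m,m'\in\mathcal M$ and $\Delta=\|\nabla m-\nabla m'\|_\infty$. Then $\delta_m\le C\Delta$ on $\mathcal E(m')$ and on $E(m)\triangle E(m')$.*

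*Proof.* An orbit of $m'$ in $B(m')$ has defect $O(\Delta)$ for $m$. The orbit given by Lemma 5(a) converges to the corresponding critical point of $m$, so it lies in $B(m)$. The same argument applies to $-m$. This proves the first claim.

If $\delta_m(x)>C\Delta$, then $x\notin\mathcal E(m+t(m'-m))$ for all $t\in[0,1]$. The labels of the minimum and the mode attached to $x$ are locally constant in $t$, hence constant. $\square$

Call $\Gamma:[-1,1]^{d-1}\to\mathbb K$ a *ribbon* if $\|\Gamma\|_{C^r}+\|\partial_1\Gamma\|_{C^r}\le C_1$, where $C_1$ is a fixed large constant. Norms refer to a lift to $\mathbb R^d$.

**Lemma 7.** *For $m\in\mathcal M$ and small $\epsilon$, there are at most $\log^C(1/\epsilon)$ ribbons whose images lie in $\mathcal E(m)$ and are $\epsilon$-dense in it.*

*Proof.* It suffices to treat $B(m)$ and to obtain $C\epsilon$-density. We use two facts.

(i) For each $a>0$, the number of terms of an orbit that are farther than $a$ from the critical set is bounded. This holds because $m(F(x))-m(x)\ge c(a)$ at such terms.

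(ii) There is $a_0>0$ with the following property. If $F^j(x)$ is within $a_0$ of the critical set for all $|j|\le T$, then $x$ is within $Ce^{-cT}$ of it. Indeed, near the critical set the function $g(t)=|\nabla m(\phi_tx)|^2$ satisfies
$$g''=4|\nabla^2m\,\nabla m|^2+O(g^{3/2})\ge cg.$$

Take $T=\lceil C\log(1/\epsilon)\rceil$. By (i) and (ii), the orbit of any $x\in B(m)$ comes within $\epsilon$ of a critical point before time $T$. That point is not a mode. Replace the rest of the orbit by this critical point and apply Lemma 5(a). We obtain $x'\in B(m)$, within $C\epsilon$ of $x$, whose orbit stays within $C\epsilon$ of its limit from time $T$ on.

Constant ribbons take care of the points $x'$ within $\epsilon$ of a critical point. To each remaining $x'$ attach the orbit $(F^{j-T}x')_{j\ge0}$. By (ii), it has a term at which $|\nabla m|\ge c$.

Fix a small $a_1>0$. Partition $\mathbb K$ into boundedly many sets of diameter at most $a_1$, including a ball of radius $a_1/2$ around each critical point. By (i), each attached orbit changes sets a bounded number of times, and never after step $2T$. So these orbits fall into at most $T^C$ groups, each of diameter at most $a_1$ in $\ell^\infty$.

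Choose an orbit $\mathbf x$ in a group and apply Lemma 5(b). Its velocity $\dot{\mathbf x}=(\nabla m(x_j))_j$ belongs to $\mathcal K$ and has norm at least $c$. Choose a functional $\lambda$ of norm one on $\mathcal K$ with $\lambda(\dot{\mathbf x})\ge c$. For any $\mathbf x'$ in the group,
$$\lambda\Pi(\phi_t\mathbf x'-\mathbf x)=t\lambda(\dot{\mathbf x})+O(a_1+t^2).$$
This vanishes for some $t=O(a_1)$. For that $t$ we have $\phi_t\mathbf x'=\mathbf x+v(u)$, with $u\in\ker\lambda$ and $\|u\|=O(a_1)$.

The space $\mathcal K$ corresponds to the tangent space of a stable manifold in $B(m)$, so $\dim\ker\lambda\le d-2$. Use Auerbach coordinates on a cube of half-side $\eta_0/d$ in $\ker\lambda$, and add dummy variables if necessary. Define
$$\Gamma(t,u)=\phi_t\big(x_T+v(u)_T\big),\qquad|t|\le1.\tag{1}$$
The image of $\Gamma$ lies in $B(m)$. If $a_1$ is small, it contains every point $x'$ of the group. The $C^r$ norm of $\Gamma$ is bounded, and so is that of $\partial_t\Gamma=\nabla m\circ\Gamma$. After rescaling $u$, it is a ribbon. $\square$

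Since ribbons are Lipschitz, Lemma 7 gives
$$\mathrm{Leb}\{\delta_m\le\epsilon\}\le\epsilon\log^C(1/\epsilon).\tag{2}$$

### A.2 Moving a Wall

In this subsection $m_0\in C^\infty$. Use normal coordinates $(x',y)$ along a wall, where $y$ is the signed distance to it. Let $V(x')$ be the gradient field on the wall. Let $h$ be small and $\epsilon\le h^2$. Let $a(x')$ be smooth and compactly supported, with
$$0\le a\le\epsilon,\qquad|\partial^\nu a|+|\partial^\nu(V\cdot\nabla a)|\le C_\nu\,\epsilon h^{-|\nu|}\quad\text{for all }\nu.\tag{3}$$
Assume that the *block* $\operatorname{supp}a\times[-h,h]$ meets $\mathcal E(m_0)$ only in this wall.

Fix a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $|z|\le1$ put
$$w=y-za(x'),\qquad b_z(x')=-\frac{\nabla m_0\cdot\nabla w}{|\nabla w|^2}\Big|_{y=za(x')},\qquad\xi_z=\chi(y/h)\,w\,b_z.$$

**Lemma 8.** *We have*
$$|\partial^\nu\xi_z|\le C_\nu\,\epsilon h^{1-|\nu|},\qquad|\partial_z^j\xi_z|\le C_j(\epsilon/h)^j.\tag{4}$$
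*Let $m$ be $m_0$ plus a sum of such functions on disjoint blocks along one wall. Suppose that the sum converges in $C^s$ and is small in $C^2$, and that the blocks stay away from the saddles. Then $\mathcal E(m)$ is obtained from $\mathcal E(m_0)$ by replacing $\{y=0\}$ with $\{y=za(x')\}$ in each block. The cells change only by this displacement.*

*Proof.* The field $\nabla m_0$ is tangent to $\{y=0\}$. So the numerator of $b_z$ equals $-zV\cdot\nabla a$ plus $za$ times a smooth function of $(x',za,z\nabla a)$. Hence $|\partial^\nu b_z|\le C_\nu\epsilon h^{-|\nu|}$, which gives the first bound. The second holds because $z$ enters smoothly and only through $za$ and $z\nabla a$.

On $\{w=0\}$ we have $\nabla\xi_z=b_z\nabla w$, so $\nabla m\cdot\nabla w=0$. Thus the displaced wall is invariant, and its orbits still tend to the same saddle. The other orbits in $\mathcal E(m_0)$ are unchanged. So the displaced set is invariant and lies in $\mathcal E(m)$.

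Conversely, the displaced set contains all critical points. It also contains the local stable and unstable manifolds of all saddles, since these are unchanged. By invariance it contains $\mathcal E(m)$. The claim about cells follows by scaling all the $z$'s to zero, as in Lemma 6. $\square$

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\max\psi=1$. Near a regular point, choose coordinates $(\tau,v)\in[0,1]\times[0,1]^{d-2}$ on the wall in which $V$ is a constant multiple of $\partial_\tau$. The *ridges*
$$a(\tau,v)=\epsilon\,\psi(\tau)\prod_{i=1}^{d-2}\psi(v_i/h-k_i),\qquad k_i\in\mathbb Z,\tag{5}$$
have disjoint supports and satisfy (3).

### A.3 Proof of Theorem 1

*Upper bound.* We bound the entropy of ribbons by the tensor decomposition of Smolyak (1963). Let $P_i$ be piecewise polynomial interpolation of degree $r$ in the first variable, at mesh $2^{-i}$. Let $Q_j$ be its analogue in the other $d-2$ variables, and put $P_{-1}=Q_{-1}=0$. Then
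$$\Gamma=\sum_{i,j\ge0}\Gamma_{ij},\qquad\Gamma_{ij}=(P_i-P_{i-1})(Q_j-Q_{j-1})\Gamma.$$
The bound on $\partial_1^{r+1}\Gamma$ gives $\|\Gamma_{ij}\|_\infty\le C2^{-i(r+1)}$. The bounds on the derivatives of order $r$ of $\Gamma$ and $\partial_1\Gamma$ in the other variables give $\|\Gamma_{ij}\|_\infty\le C2^{-i-jr}$. Therefore the terms with $i+r\max(i,j)>\ell$ sum to $O(\ell2^{-\ell})$.

Each of the remaining $O(\ell^2)$ terms lies in a space of dimension $O(2^{i+j(d-2)})$. Subject to $i+r\max(i,j)\le\ell$, this exponent is largest at $(i,j)=(0,\ell/r)$ or at $(\ell/s,\ell/s)$. It is thus at most $\rho\ell$. Discretizing each term to accuracy $2^{-\ell}$ gives a uniform net of radius $C\ell^22^{-\ell}$ and log-cardinality at most $C\ell^32^{\rho\ell}$.

By Lemma 7, a list of $\log^C(1/\epsilon)$ elements of an $\epsilon$-net of ribbons determines $\mathcal E(m)$ to within $C\epsilon$. This proves the upper bound.

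*Lower bound.* Replace $m_0$ by a nearby smooth function. It has a wall, by the Morse inequalities on the torus. With a small constant $c$, use either of two families:

- about $h^{-(d-2)}$ ridges (5), of height $ch^{s-1}$;
- about $h^{-(d-1)}$ round bumps, of width $h$ and height $ch^s$.

Both satisfy (3) with $\epsilon=ch^{s-1}$. By (4), every choice of $z\in\{0,1\}$ on the blocks gives a member of $\mathcal M$. By Lemma 8, distinct choices give complexes separated by a constant times the height. The two families yield the exponents $(d-2)/(s-1)$ and $(d-1)/s$. $\square$

### A.4 Proofs of Theorems 2(a) and 3(a)

Construct a set $\hat E$ from half of the sample, and fit least squares on $\hat E\cap\Omega$ with the other half. The set $E(m)\cap\Omega$ contains a fixed ball, so its population Gram matrix is uniformly positive definite under (M) or (E). Conditionally on $\hat E$, Chebyshev's inequality for the empirical moments gives
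$$|\hat\vartheta-\vartheta|=O_P\Big(n^{-1/2}+P\big(X\in\Omega\cap(\hat E\triangle E(m))\big)\Big),\tag{6}$$
provided that the last probability tends to zero.

*Proof of Theorem 2(a).* Divide $\mathbb K$ into cubes of side $h\asymp(\log n/n)^{1/(2s+d+\beta-1)}$. By (M) and Chernoff's bound, with probability tending to one each cube contains at least $ch^{-2s}\log n$ observations. With probability tending to one, the average noise is then at most $C_2h^s$ in absolute value in every cube.

Let $\hat m$ be any member of $\mathcal M$ whose average residuals satisfy the same bound, and put $g=\hat m-m$. By continuity, every cube contains a point where $|g|\le2C_2h^s$. Hence
$$\|g\|_\infty\le2C_2h^s+\sqrt d\,h\|\nabla g\|_\infty.$$
The interpolation inequality gives $\|\nabla g\|_\infty\le C(H^{-1}\|g\|_\infty+H^{s-1})$ for $0<H\le1$. Taking $H$ to be a large multiple of $h$ yields $\|\nabla g\|_\infty\le Ch^{s-1}$. Put $\hat E=E(\hat m)$ and apply Lemma 6, (L) and (6). $\square$

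*Proof of Theorem 3(a).* Let $\epsilon=(\log^{C_3}n/n)^{1/(\beta+\rho)}$. Choose $m_1,\dots,m_M\in\mathcal M$ whose complexes form an $\epsilon$-net. For large $C_3$, Theorem 1 allows $\log M=o(n\epsilon^\beta)$. Write $\delta=\delta_m$ and $\delta_j=\delta_{m_j}$. Fix $L\ge2$ with $(L-1)^{\beta-1}\ge8A^2$, and define
$$G_{jk}=\{x:\delta_k(x)\ge L(\delta_j(x)+\epsilon)\}.$$
Let $P_n$ be the empirical measure of the covariates. Accept $j$ if
$$P_n(G_{jk})\le2A\int_{G_{jk}}(\delta_j+\epsilon)^{\beta-1}dx+\epsilon^\beta\quad\text{for all }k.$$
Put $\hat E=E(m_j)$ for any accepted $j$.

By Bernstein's inequality, with probability at least $1-2M^2e^{-cn\epsilon^\beta}$ all the sets $G=G_{jk}$ satisfy
$$P(G)/2-\epsilon^\beta\le P_n(G)\le2P(G)+\epsilon^\beta.$$
Work on this event, and choose $k$ with $|\delta_k-\delta|\le\epsilon$. By (E), the index $k$ is accepted.

Now let $j$ be any accepted index and put $G=G_{jk}$. On $G$ we have $\delta\ge(L-1)(\delta_j+\epsilon)$, so $p\ge8A(\delta_j+\epsilon)^{\beta-1}$. Thus $P(G)/2-\epsilon^\beta\le P(G)/4+\epsilon^\beta$, that is,
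$$P(G)\le8\epsilon^\beta.\tag{7}$$

Let $x\in\Omega\setminus\mathcal E(m)$ lie in $E(m)\triangle E(m_j)$. If $\eta$ is small relative to $1/J$, Lemma 6 shows that the two cells agree at the endpoint of the curve in (J). That curve avoids $\mathcal E(m)$, so it must meet $\mathcal E(m_j)$ at some point $z$. By (J), $|x-z|\le J\delta(z)$.

If $\delta(z)\le8L\epsilon$, then $\delta(x)\le C\epsilon$. By (E) and (2), such points $x$ have total mass at most $\epsilon^\beta\log^Cn$.

Otherwise, the ball of radius $\delta(z)/(8L)$ about $z$ lies in $G$, and its mass is at least $c\,\delta(z)^{d+\beta-1}$. By Vitali's lemma, there are disjoint balls with centers $z_i$ of this kind and radii $J\delta(z_i)$ whose fivefold enlargements cover all these $x$. By (E) and (7), the enlargements have total mass at most
$$C\sum_i\delta(z_i)^{d+\beta-1}\le CP(G)\le C\epsilon^\beta.$$
Now apply (6). $\square$

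### A.5 Proof of Theorem 2(b)

Adding a constant of order $n^{-1/2}$ to $m$ shows that no minimax exponent exceeds $1/2$. So assume $\alpha_1<1/2$. Here and in the remaining proofs,
$$\epsilon=h^{s-1}/\log(1/h).$$
By (4), the perturbations then tend to zero in $C^s$.

First consider the design proportional to $\delta_{m_*}^{\beta-1}$. Put $u_j=x_j-\pi/2$, so that $m_*=\sum_j\sin u_j$. By symmetry, the fit on $E$ is $b\sum_ju_j$, where
$$b=\frac{\mathbb E[u_1\sin u_1\mid X\in E]}{\mathbb E[u_1^2\mid X\in E]}>\frac2\pi.$$
The residual at the origin is therefore $d(b\pi/2-1)>0$. It stays bounded away from zero near the origin under the small changes below.

Take $h=n^{-1/(2s+d+\beta-1)}$, the wall $y=x_d=0$, and
$$a(x')=\epsilon\prod_{j<d}\psi(x_j/h-1).$$
The field $V=(\sin x_j)_{j<d}$ is $O(h)$ on the support of $a$, so (3) holds. Put $m_\pm=m_*+\xi_{\pm1}$. In this case
$$b_z=\frac{zV\cdot\nabla a-\sin(za)}{1+z^2|\nabla a|^2}$$
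is odd in $z$. Hence $m_+-m_-=2\chi(y/h)\,y\,b_1$, which is $O(\epsilon|y|)$.

Let $W=\mathcal E(m_*)\cup\mathcal E(m_+)\cup\mathcal E(m_-)$ and $S=\{a\ge\epsilon/2,\ |y|\le\epsilon h^{d-2}/4\}$. Under both hypotheses use the design
$$p\ \propto\ \operatorname{dist}(\cdot,W)^{\beta-1}+\epsilon^\beta\,1_S/\mathrm{Leb}(S).\tag{8}$$
The set $W$ is a union of boundedly many uniformly Lipschitz graphs. So every ball of radius $t$ contains a ball of radius $ct$ at distance $ct$ from $W$, which gives (M). The first term of (8) satisfies (L) for both hypotheses. So does the second, because $S$ is at distance at least $c\epsilon$ from $\mathcal E(m_\pm)$.

The Kullback-Leibler divergence between the two samples is at most
$$Cn\big(\epsilon^2h^{d+\beta+1}+\epsilon^{\beta+4}h^{2d-4}\big)\to0.$$

Write $E_\pm=E(m_\pm)$, so that $E_+\subset E_-$ and $S\subset E_-\setminus E_+$. Let $R=m_--\vartheta_-^T\bar x$, and let $\Sigma_+$ be the Gram matrix on $E_+$. The normal equations give
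$$\Sigma_+(\vartheta_+-\vartheta_-)=-\int_{E_-\setminus E_+}\bar xR\,p+\int_{E_+}\bar x(m_+-m_-)\,p.$$
The first integral has first coordinate at least $c\epsilon^\beta$. The second integral is $O(h^{s+d+\beta-1})=o(n^{-1/2})$, which is $o(\epsilon^\beta)$. Thus $|\vartheta_+-\vartheta_-|\ge c\epsilon^\beta=n^{-\alpha_1+o(1)}$, and the two-point argument finishes the proof. $\square$

### A.6 Proof of Theorem 3(b)

Put $\kappa=d-2+\min\{\beta(s-1),\,2s+\beta\}$. We may assume $\beta(s-1)/\kappa<1/2$, which forces $d\ge3$. Fix $\gamma>0$ so small that $2\beta(s-1)<\kappa-\gamma$, and set $h=n^{-1/(\kappa-\gamma)}$.

**Step 1: the base law.** Replace $m_0$ by a nearby trigonometric polynomial, unless it already is one. By (F) and Lemma 6, there is still a regular point $x_0$ as in the statement. Orient $y$ so that $E$ lies on the side $y>0$. Start from the design $p_0\propto\delta_{m_0}^{\beta-1}$, with Gram matrix $\Sigma$ and residual $R=m_0-\vartheta^T\bar x$.

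We may assume $R(x_0)\ne0$. Indeed, replacing $p_0$ by $p_0(1+tg_0)$ changes the fitted value at $x_0$ with derivative
$$\int_{E\cap\Omega}(\bar x_0^T\Sigma^{-1}\bar x)\,R\,g_0\,p_0.$$
The first two factors are nonzero analytic functions. So this derivative is nonzero for some bounded $g_0$ that vanishes near $x_0$.

We work in a patch around $x_0$ on which $R$ is bounded away from zero and $p_0=c_0|y|^{\beta-1}$. Put $\zeta=1/\log(1/h)$. Use the ridges (5) supported in the strip $\zeta\le v_1\le2\zeta$. Their number is of order $\zeta h^{2-d}$.

**Step 2: many troughs in a small linear space.** Fix an integer $N>(\beta-1)/2$. For an integer $q$ to be chosen, let $Z=2^{-q}\mathbb Z\cap[0,1/4]$. For $z\in Z$ and $|t|\le1/2$, define
$$Q_z(t)=\sum_{j\ge0}2^{-j(\beta-1)}\sin^{2N}\big(2^j\pi(t-z)\big).$$
Splitting the sum where $2^j|t-z|\asymp1$ shows that $Q_z(t)\asymp|t-z|^{\beta-1}$, with constants independent of $q$. The terms with $j\ge q$ do not depend on $z$. Each other term is a trigonometric polynomial in $z$ with $2N+1$ frequencies. So all the functions $z\mapsto Q_z(t)$ lie in one space $\mathcal V$, which contains the constants and has dimension at most $(2N+1)q+1$.

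Fix integers $k_0>2d/\gamma$ and $D>\kappa+d$. Consider the products of $k_0$ elements of $\mathcal V$ with a polynomial in $z$ of degree at most $k_0D$. Their span has dimension polynomial in $q$, while $|Z|>2^{q-2}$. For a large fixed $q$, there is therefore a signed measure $\omega$ on $Z$, with $\sum_z|\omega(z)|=1$, that annihilates this span.

Let $z_0$ be the smallest point in the support of $\omega$. Let $g$ be a positive multiple of the indicator of the middle third of $(z_0,z_0+2^{-q})$. Choose the multiple so small that $g\le Q_z/2$ for all $z\in Z$.

**Step 3: two priors.** Give each block a parameter $(z,\sigma)\in Z\times\{-1,1\}$. Add $\xi_z$ to $m_0$. In the zone $|y|<a(x')/2$, replace the density by
$$c_0\,a^{\beta-1}\,(Q_z+\sigma g)(y/a).$$
We keep this density unnormalized; its mass tends to one, and normalizing does not affect $\vartheta$.

By Lemma 8 the wall becomes $y=za$, and the density is comparable to $|y-za|^{\beta-1}$. So (E) holds with a constant independent of $\gamma$. Condition (J) holds if $\Omega$ contains no junction, as shown in Section 3. If $m_0=m_*$, it holds along segments to the centers of the cubes, because the displaced walls have small slope.

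Under the prior $\pi_\pm$ the blocks are independent, $z$ has law $|\omega|$, and $\sigma=\pm\operatorname{sign}\omega(z)$.

**Step 4: the priors cannot be distinguished.** Observe a Poisson process whose intensity is $4n$ times the unnormalized law of $(X,Y)$. With probability tending to one it supplies $n$ independent observations, so it suffices to treat this experiment. Its restrictions to the blocks are independent.

Consider one block. The difference of the two mixture laws is
$$\sum_z\omega(z)P_{z,+1}-\sum_z\omega(z)P_{z,-1}.\tag{9}$$
We bound each sum separately, so fix $\sigma$. Let $\mu$ be the measure on the block with regression function $m_0$ and with design density $c_0a^{\beta-1}$ in the zone and $p_0$ outside it. Put $e=Y-m_0(X)$. The intensity under $(z,\sigma)$ is $4n(1+f_z)\mu$, where
$$1+f_z=u_z\exp(\xi_ze-\xi_z^2/2).$$
Here $u_z=(Q_z+\sigma g)(y/a)$ in the zone, and $u_z=1$ elsewhere. By (4),
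$$n\|f_z\|^2_{L^2(\mu)}\le Cnh^{d-2}(\epsilon^\beta+h^{2s+\beta})\le Cnh^\kappa=Ch^\gamma.\tag{10}$$

The likelihood ratios $L_z$ with respect to the process of intensity $4n\mu$ satisfy $\mathbb E[L_zL_{z'}]=\exp(4n\langle f_z,f_{z'}\rangle)$. Hence
$$\mathbb E\Big(\sum_z\omega(z)L_z\Big)^2=\sum_{k\ge0}\frac{(4n)^k}{k!}\Big\|\sum_z\omega(z)f_z^{\otimes k}\Big\|^2.$$
By (10), the terms with $k>k_0$ contribute $O(h^{\gamma k_0})=O(h^{2d})$.

For the other terms, define $\tilde f_z$ by replacing the exponential in $f_z$ with its Taylor polynomial of degree $D$ in $z$. By (4), $\|f_z-\tilde f_z\|\le Ch^D$. By Step 2, $\sum_z\omega(z)\tilde f_z^{\otimes k}=0$ for $k\le k_0$. So these terms contribute $O(nh^{2D})=O(h^{2d})$.

Thus (9) has total variation $O(h^d)$. Summing over at most $Ch^{2-d}$ blocks shows that the total variation distance between the two mixtures tends to zero.

**Step 5: the coefficients are separated.** Let $\vartheta^0$ and $\Sigma^0$ be the coefficient and the Gram matrix before the blocks are modified. Let $\vartheta$ and $\Sigma$ be those afterwards. The normal equations give
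$$\Sigma(\vartheta-\vartheta^0)=U=\sum_iU_i,$$
where $U_i$ is the change in $\int_{E(m)\cap\Omega}\bar x\,(m-\bar x^T\vartheta^0)\,p$ caused by block $i$. The $U_i$ are independent, and
$$|U_i|\le Ch^{d-2}(\epsilon^\beta+h^{s+\beta}).$$
Also $\Sigma-\Sigma^0=O(\zeta\epsilon^\beta)$ and $U=o(1)$. Therefore $\Sigma^0(\vartheta-\vartheta^0)=U+o(\zeta\epsilon^\beta)$.

For $z$ in the support of $\omega$, the support of $g(y/a)$ lies in $E(m)$ exactly when $z=z_0$. So the means of the first coordinate of $U_i$ under $\pi_+$ and $\pi_-$ differ by
$$2\omega(z_0)\,c_0\int a^{\beta-1}g(y/a)\,\big(m_0+\xi_{z_0}-\bar x^T\vartheta^0\big)\,dx.$$
By Step 1, this has order $h^{d-2}\epsilon^\beta$ and the same sign in every block. The means of the first coordinate of $U$ thus differ by at least $c\zeta\epsilon^\beta$.

The standard deviation of that coordinate is at most
$$Ch^{(d-2)/2}(\epsilon^\beta+h^{s+\beta})\le Ch^{1/2}\epsilon^\beta+Cn^{-1/2}=o(\zeta\epsilon^\beta).$$
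An estimator with error below $c'\zeta\epsilon^\beta$ would therefore distinguish the priors. By Step 4, its error exceeds this value with probability at least $1/2-o(1)$ under $(\pi_++\pi_-)/2$. Finally, $\zeta\epsilon^\beta=n^{-\beta(s-1)/(\kappa-\gamma)+o(1)}$, and $\gamma$ is arbitrarily small. $\square$

### A.7 Proof of Corollary 4

*One sample size.* For $d=2$, use the construction of A.5. The density (8) is bounded, because $\epsilon^{\beta-1}/h\le1$ when $\beta\ge3/2$. Its exponent $2\beta/(\beta+7)$ is below $1/2$.

For $d\ge3$, repeat A.6 with $\kappa=d+4+\beta$ and with every $Q_z(t)$ replaced by $\operatorname{dist}(t,Z)^{\beta-1}$. For fixed $\sigma$ the design no longer depends on $z$, so we take it as the design of $\mu$ in Step 4. Then $u_z=1$, and the term $\epsilon^\beta$ disappears from (10). The rest of the argument is unchanged. It gives the exponent $2\beta/(\kappa-\gamma)$, which is below $1/2$ for small $\gamma$.

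This density is at most $C\delta_m^{\beta-1}$, which gives boundedness and (L). It is at least $c\operatorname{dist}(\cdot,W)^{\beta-1}$, where $W$ is a union of boundedly many uniformly Lipschitz graphs. This gives (M).

*Infinitely many sample sizes.* We superpose scales, as in Antos, Györfi and Kohler (2000). Choose $n_1\ll n_2\ll\cdots$ so that the blocks for different $n_j$ are disjoint and the heights decrease at least geometrically. Make all the modifications at once, with independent parameters drawn from the equal mixture of the two hypotheses at each scale. For $d=2$, the set $W$ in (8) includes both displaced walls at every scale, and the second term is summed over scales.

By (4), the sum of the perturbations converges in $C^3$ and is small. Conditions (L) and (M) persist. The only stratum that moves is one wall, whose normal and Hessian change little. So (A) and (D) persist as well.

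Condition on the parameters at all scales other than the $j$th. If $n_1$ is large, these scales change the total mass, the Gram matrix and the coefficient by arbitrarily little. The single-scale argument therefore applies uniformly. For a suitable $a<1/2$, the prior mean of
$$P\big(|\hat\vartheta_{n_j}-\vartheta(P)|>n_j^{-a}\big)$$
is at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed $P$ has upper limit at least $1/3$. $\square$
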